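\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\opt}[1]{\textsf{\small #1}}

\begin{document}

\title{SafeSign: Near-Optimal Loss Spike Control in Noise-Dominated Nonconvex Optimization, Beyond Adam and S3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\opt{SoftSignSGD} (\opt{S3}) was designed to suppress the loss spikes of \opt{Adam} by bounding its updates. We ask how small spikes can be made by any optimizer that must also converge quickly. The objective is nonconvex on $\mathbb R^d$, has initial gap $\Delta$ and unknown coordinate scales, and is either $(L_0,L_1)$-smooth or $\sigma$-Lipschitz. The gradient noise has variance at most $\sigma^2$. With probability $1-\delta$, the optimizer must reach a Goldstein $(r,\varepsilon)$-stationary point without the loss ever exceeding an earlier value by more than $h$. For small $\varepsilon$ and $h\le\varepsilon r$, we prove that the optimal number of gradients is of order $T_0\log(1/\delta)$, where $T_0=\Delta\sigma^2/(\varepsilon^2\bar h)$. Here $\bar h=h>0$ in the Lipschitz case and $\bar h=\max\{h,\varepsilon^2/L_0\}$ in the smooth case. The bounds match up to a constant when $\delta\le1/(dT_0)$, and up to a logarithm otherwise. \emph{First}, the lower bound holds for all stochastic gradient methods. \emph{Second}, \opt{Adam}, \opt{S3} and \opt{SGD} with momentum, without weight decay and at a given batch size, lose a further factor $\min\{\sigma/\varepsilon,\sqrt d\}$ in the worst case under every hyperparameter schedule. \emph{Third}, a new sign-like optimizer with two buffers, \opt{SafeSign}, attains the upper bound whenever $h=\bar h$. With high probability it obeys a descent inequality on all time windows at once, although the noise has only a finite variance.
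\end{abstract}

\begin{IEEEkeywords}
Loss spike, sign-like optimizer, nonconvex optimization, oracle complexity
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{oss} spikes are a costly failure of large-scale training with \opt{Adam}~\cite{adam}. The loss climbs far above a value that it has already reached, and the run is often rolled back to a checkpoint~\cite{palm,molybog}. Standard convergence theorems say little about this event. They bound an average of gradient norms, and a small average is compatible with a very irregular loss curve.

Peng \emph{et al.}~\cite{s3} made the minimization of spikes a design goal. They attribute the strength of \opt{Adam} to sign-like updates, which cope with gradient scales that differ across coordinates, and its spikes to updates that can be too large. Their optimizer \opt{S3} ties the two averaging coefficients, which keeps every update in $[-1,1]$. It also uses a $p$-th order denominator and Nesterov's accelerated gradient (NAG). They observe far fewer spikes. Their theorems, however, do not bound the rise of the loss, and their convergence rate assumes a positive lower bound on the size of every update.

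The question behind their work therefore remains. \emph{How small can loss spikes be made at a given training speed, and which optimizer achieves this?} Speed has to be part of the question, because an optimizer that does not move has no spikes.

We answer it for nonconvex problems when the target accuracy $\varepsilon$ is small enough for gradient noise to dominate. We allow generalized smoothness and finite variance, as in~\cite{s3}, together with unknown coordinate scales. We also allow Lipschitz objectives with no smoothness bound. Over a range of heights, the spike height $h$ and the number of steps $T$ of the best optimizer satisfy
\begin{equation}
h\cdot T\ \approx\ \Delta\sigma^2/\varepsilon^2
\end{equation}
up to a logarithm. Here $\Delta$ is the initial gap and $\sigma^2$ is the variance. Spikes are counted until the first Goldstein $(r,\varepsilon)$-stationary point. The range is $0<h\le\varepsilon r$ for $\sigma$-Lipschitz objectives and $\varepsilon^2/L_0\le h\le\varepsilon r$ for smooth ones.

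Our contributions, all in this regime, are the following.
\begin{itemize}
\item We prove a lower bound for every stochastic gradient method, including the dependence on the probability of a spike (Theorem~\ref{thm:all}).
\item We identify a cause of spikes that bounding the update by $1$ does not remove. A preconditioner built from gradient magnitudes cannot tell signal from noise. At a given batch size and without weight decay, every tuning of \opt{Adam}, \opt{S3} or \opt{SGD} with momentum therefore loses a factor $\min\{\sigma/\varepsilon,\sqrt d\}$ in the worst case (Theorem~\ref{thm:adam}).
\item We introduce \opt{SafeSign}, which has the memory cost of \opt{Adam}. With high probability its loss obeys a descent inequality on every time window. No convexity, light tails or condition on the trajectory is needed (Theorems~\ref{thm:energy} and~\ref{thm:main}).
\item We deduce the optimal complexity for all $h\le\varepsilon r$. It is determined up to a constant when the failure probability is polynomially small (Theorem~\ref{thm:law}).
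\end{itemize}

\section{Related Work}

\textbf{Loss Spikes.} Proposed causes include correlated gradients~\cite{molybog} and a lagging preconditioner~\cite{bai}. Recent work maps the spiky region of the momentum parameters~\cite{tang} and proves oscillation of \opt{Adam} at the edge of stability~\cite{fong}. Remedies include tied coefficients~\cite{s3}, momentum resets~\cite{spam}, and updates with a bounded response to an outlying gradient~\cite{mvn}. To our knowledge, no earlier work gives matching bounds on the rise of the loss in nonconvex stochastic optimization. Safe optimization~\cite{sui} is related, but it compares each query with a fixed threshold, whereas a spike is measured from the running minimum.

\textbf{Sign-like Optimizers.} Large-batch \opt{SignSGD} was analyzed in~\cite{signsgd}. Balles and Hennig~\cite{balles} showed that the size of the \opt{Adam} update reflects the signal-to-noise ratio. Theorem~\ref{thm:adam} turns this observation into a lower bound. \opt{AdamW} attains the $\ell_1$ rate $O(\sqrt d\,T^{-1/4})$ with a suitable stabilizer~\cite{ldl}, and the exponent $1/4$ is optimal~\cite{arjevani}. These results put no constraint on spikes.

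\textbf{Nonsmooth Nonconvex Optimization.} Our stationarity criterion comes from~\cite{goldstein,zhang}. The closest algorithmic work is that of Cutkosky, Mehta and Orabona~\cite{cmo}. They obtain the optimal Euclidean complexity $O(r^{-1}\varepsilon^{-3})$ by choosing steps through online gradient descent and sampling each gradient at a random point of the step. We take both ideas from them. Later work treats clipped \opt{Adam}~\cite{ahn}, \opt{Adam} itself~\cite{liu}, high-probability bounds under heavy tails~\cite{lwz}, and optimistic steps~\cite{pjm}. These papers bound stationarity, but not the loss along the way.

\textbf{Other Tools.} Preconditioners driven by the movement of the iterate appear in~\cite{env}. Mixing weights with the uniform distribution, so that a guarantee holds on every interval, is the fixed-share idea~\cite{hw}. Our lower bounds use a detection-delay argument in the spirit of~\cite{lorden}, with gradients hidden by rare noise as in~\cite{reddi,arjevani}.

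\section{Rethinking Bounded Updates as a Remedy for Loss Spikes}

We minimize a continuously differentiable $F:\mathbb R^d\to\mathbb R$. An \emph{optimizer} queries $\bm x_1=\bm 0,\bm x_2,\dots$ and receives one stochastic gradient $\bm g_t$ at each $\bm x_t$. A query may depend on earlier gradients and on internal randomness. The \emph{loss curve} is $F(\bm x_t)$.

We model heterogeneity by a probability vector $\bm\pi$ with positive entries. It depends on the problem and is unknown to the optimizer. Put
\[
\|\bm x\|_{\bm\pi}^2=\sum_j\pi^{(j)}(x^{(j)})^2,\qquad
\|\bm g\|_*^2=\sum_j\frac{(g^{(j)})^2}{\pi^{(j)}}.
\]
These norms are dual, $\|\bm x\|_{\bm\pi}\le\|\bm x\|_\infty$, and $\|\bm g\|_1\le\|\bm g\|_*$.

\textbf{Assumption 1.} [Bounded gap] \emph{$F(\bm 0)-F^*\le\Delta$, where $F^*=\inf F$.}

\textbf{Assumption 2.} [Regularity] \emph{In the smooth class, $L_0>0$, $L_1\ge0$, and $\|\bm x-\bm y\|_{\bm\pi}\le1/L_1$ implies}
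\[
\|\nabla F(\bm y)-\nabla F(\bm x)\|_*\le(L_0+L_1\|\nabla F(\bm x)\|_1)\|\bm x-\bm y\|_{\bm\pi}.
\]
\emph{In the Lipschitz class we require only $\|\nabla F(\bm x)\|_*\le\sigma$ for all $\bm x$.}

\textbf{Assumption 3.} [Finite variance] \emph{A query at $\bm x$ returns a fresh sample $\bm g$ with $\E\bm g=\nabla F(\bm x)$ and $\E\|\bm g-\nabla F(\bm x)\|_*^2\le\sigma^2$.}

The smoothness condition is a form of that in~\cite{clip}. The Euclidean assumptions of~\cite{s3}, with locality radius $R$, imply ours with uniform $\bm\pi$ and constants $dL_0$, $\max\{dL_1,\sqrt d/R\}$ and $\sqrt d\,\sigma$.

Progress is measured by the \emph{slope at scale $r$},
\[
\Sl_r(\bm x)=\min\big\{\|\bm z\|_1:\bm z\in\operatorname{conv}\{\nabla F(\bm y):\|\bm y-\bm x\|_\infty\le r\}\big\}.
\]
A point is $(r,\varepsilon)$-stationary if $\Sl_r(\bm x)\le\varepsilon$. Since $\Sl_0(\bm x)=\|\nabla F(\bm x)\|_1$, this includes the usual criterion. Let $\tau$ be the first $t$ with $\Sl_r(\bm x_t)\le\varepsilon$.

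\textbf{Definition.} A run \emph{succeeds} if $\tau\le T$ and
\[
F(\bm x_t)\le F(\bm x_s)+h\quad\text{for all }s<t\le\tau.
\]
An optimizer is \emph{$(h,T,\delta)$-safe} on a class if it succeeds with probability at least $1-\delta$ on every problem in the class.

Set $\bar h=\max\{h,\varepsilon^2/L_0\}$ for the smooth class and $\bar h=h>0$ for the Lipschitz class, and let
\begin{equation}
T_0=\frac{\Delta\sigma^2}{\varepsilon^2\bar h}.
\end{equation}
Our lower bounds assume
\begin{equation}
\begin{gathered}
d\ge2,\qquad \delta\le1/32,\qquad \varepsilon\le10^{-3}\sigma,\\
\max\{\varepsilon r,\bar h\}\le10^{-5}\Delta.
\end{gathered}
\label{eq:regime}
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:regime}. On either class, every $(h,T,\delta)$-safe optimizer has
\[
T\ge c\,T_0\log(1/\delta).
\]
On the Lipschitz class, no deterministic optimizer is $(h,T,\delta)$-safe for any finite $T$.
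\end{theorem}

The reason is that a downhill slope of size $\varepsilon$ may turn uphill at any point. Noise can hide the change for about $\sigma^2/\varepsilon^2$ steps, and in that time the optimizer must travel less than about $\bar h/\varepsilon$. Safety thus imposes a speed limit. To be fast as well, an optimizer must move close to this limit in noisy coordinates without exceeding it in quiet ones.

\opt{Adam} and \opt{S3} cannot do both. Call an optimizer \emph{magnitude-based} if for every $b>0$ there are scalars $c_{t,k}\ge0$ such that
\begin{equation}
\bm x_{t+1}=\bm x_t-\sum_{k\le t}c_{t,k}\,\bm g_k
\label{eq:mag}
\end{equation}
whenever all entries of $\bm g_1,\dots,\bm g_t$ have absolute value $b$. The scalars may depend on $b$ and on internal randomness, but not on the signs. Nothing is required on other inputs.

In \opt{S3}, the numerator is a nonnegative combination of past gradients, and the denominator depends only on their absolute values. Hence \eqref{eq:mag} holds for every $p$. It also holds for \opt{Adam}, \opt{NAdam}, \opt{AMSGrad}, \opt{AdaGrad}, \opt{RMSProp} and \opt{SGD} with momentum. The learning rate, averaging coefficients and stabilizer may follow any preset or independently randomized schedules shared by all coordinates. Bias correction and gradient clipping are allowed.

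\begin{theorem}\label{thm:adam}
Assume \eqref{eq:regime}. On either class, every magnitude-based $(h,T,\delta)$-safe optimizer has
\[
T\ge c\,\min\Big\{\frac\sigma\varepsilon,\sqrt d\Big\}\,T_0\log(1/\delta).
\]
\end{theorem}

The proof gives all coordinates gradients of the same magnitude. One coordinate carries pure signal, and the others carry mostly noise. A learning rate that moves the noisy coordinates fast enough drives the quiet one far above the speed limit. The construction uses a nonuniform $\bm\pi$, and the loss factor grows with the model size until it reaches $\sigma/\varepsilon$.

\textbf{In summary, worst-case spikes depend on the ratio between the speed of a quiet coordinate and the drift of a noisy one. Bounding the update by $1$ leaves this ratio large.}

\section{SafeSign Algorithm}

Algorithm 1 has a learning rate $\gamma$, which is the speed limit, and a budget $\eta$, which is measured in units of loss. Vector operations are elementwise.

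\begin{table}[h]
\centering\small
\renewcommand\arraystretch{1.4}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1.} \textsf{SafeSign}\\
\hline
1: \textbf{Input}: $\gamma,\eta>0$; $\bm y_1=\bm 0$, $\bm m_0=\bm 0$, $\bm q_1=\bm 1/d$.\\
2: \textbf{for} $t=1,\dots,T$ \textbf{do}\\
3: \quad Draw $\theta_t$ uniformly from $[0,1]$\\
4: \quad Sample $\bm g_t$ at $\bm x_t=\bm y_t-\theta_t\gamma\bm m_{t-1}$\\
5: \quad $\bm m_t\leftarrow\mathrm{Clip}_{[-1,1]}\big(\bm m_{t-1}+\gamma\bm g_t/(\eta\bm q_t)\big)$\\
6: \quad $\bm a_t\leftarrow\bm m_t-\bm m_{t-1}$, \ $e_t\leftarrow\|\bm a_t\|_{\bm q_t}^2$\\
7: \quad $\bm q_{t+1}\leftarrow\big(\bm q_t\circ(32+\bm a_t^2)+e_t\bm 1/d\big)/(32+2e_t)$\\
8: \quad $\bm y_{t+1}\leftarrow\bm y_t-\gamma\bm m_t$\\
9: \textbf{end for}\\
\hline
\end{tabular}
\end{table}

The method keeps two buffers, $\bm m_t$ and $\bm q_t$. Three features matter.

\emph{First}, \textbf{the bound applies to the momentum itself.} The momentum has no decay, so a weak persistent signal can build up a speed comparable to the limit. A strong signal cannot store more than the limit. The update is a soft sign: $m_t^{(j)}=\mathrm{Sign}(g_t^{(j)})$ whenever $\gamma|g_t^{(j)}|\ge2\eta q_t^{(j)}$.

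\emph{Second}, \textbf{the coordinates share one budget.} The preconditioner $\bm q_t$ is a probability vector, so the kinetic energy $\frac\eta2\|\bm m_t\|_{\bm q_t}^2$ never exceeds $\eta/2$. Weight flows toward coordinates whose momentum fluctuates. This is how the method adapts to the unknown $\bm\pi$.

\emph{Third}, \textbf{the NAG look-ahead has a random length.} The sampled gradient then gives an unbiased estimate of the change in loss along the look-ahead, with no convexity. The Nesterov correction makes the leading term depend on the variance rather than on the size of the gradient. By Theorem~\ref{thm:all}, randomness is necessary on the Lipschitz class.

For $\bm v\in[-1,1]^d$, define
\[
P_t(\bm v)=\frac12\|\bm m_{t-1}-\bm v\|_{\bm q_t}^2+4\sum_j\pi^{(j)}\log\frac1{q_t^{(j)}},
\]
and let $E_t=e_t+\|\bm a_t\|_{\bm\pi}^2\in[0,8]$.

\begin{theorem}\label{thm:energy}
For every gradient sequence, every $\bm\pi$ and every $\bm v\in[-1,1]^d$, the following hold.

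(1). $\bm q_t$ is a probability vector with entries at least $1/(2d)$. Hence $0\le P_t(\bm v)\le2+4\log(2d)$, and changing $\bm v$ changes $P_t(\bm v)$ by at most $2$.

(2). $P_{t+1}(\bm v)-P_t(\bm v)\le\frac\gamma\eta\langle\bm g_t,\bm m_t-\bm v\rangle-E_t/9$.

(3). $|P_{t+1}(\bm v)-P_t(\bm v)|\le3\sqrt{E_t}$.
\end{theorem}

Part (3) holds however large $\bm g_t$ is, and the dissipation in part (2) pays for the square of this fluctuation. Together they will give exponential tails from a finite variance.

\section{Theoretical Convergence Analysis}

For the smooth class, write $G=\sqrt{L_0\Delta}+L_1\Delta$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, with $0<\varepsilon\le\sigma$, $0<h\le\min\{\varepsilon r,\Delta\}$ and $0<\delta<1$. For the smooth class, assume also $\varepsilon G^2\le\sigma^3$. Put $\Lambda=\log(2dT/\delta)$ and suppose that
\begin{equation}
T\ge6\cdot10^5\,\frac{\Delta\sigma^2}{\varepsilon^2h}\,\Lambda.
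\label{eq:T}
\end{equation}
Run Algorithm 1 with $\gamma=4\Delta/(\varepsilon T)$ and $\eta=h/(300\Lambda)$. With probability at least $1-\delta$,
\begin{equation}
F(\bm x_t)\le F(\bm x_s)+h-\gamma\sum_{k=s}^{t-1}\Big(\Sl_r(\bm x_k)-\frac\varepsilon2\Big)
\label{eq:window}
\end{equation}
holds for all $1\le s<t\le T$, and
\begin{equation}
\frac1T\sum_{t=1}^T\Sl_r(\bm x_t)\le\varepsilon.
\label{eq:avg}
\end{equation}
In particular, \opt{SafeSign} is $(h,T,\delta)$-safe.
\end{theorem}

\begin{theorem}\label{thm:law}
Assume \eqref{eq:regime} and $0\le h\le\varepsilon r$. For the Lipschitz class, assume $h>0$. For the smooth class, assume $\varepsilon G^2\le\sigma^3$ and $\varepsilon L_1\le L_0$. Let $T^*$ be the least $T$ for which an $(h,T,\delta)$-safe optimizer exists. Then
\[
c\,T_0\log\frac1\delta\ \le\ T^*\ \le\ C\,T_0\log\frac{dT_0}\delta.
\]
\opt{SafeSign} attains the upper bound when $h=\bar h$. In the remaining case, large-batch sign descent attains it.
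\end{theorem}

\textbf{Remark 1 [Shape of the Loss Curve].} On a window with no stationary point, \eqref{eq:window} says that the loss falls by at least $2\Delta/T$ per step, up to one additive $h$. On any other window it rises by at most $h+2\Delta(t-s)/T$. Near stationary points the loss may therefore drift upward, but it cannot jump.

\textbf{Remark 2 [Optimal Spike Probability].} The bounds in Theorem~\ref{thm:law} agree up to a constant once $\delta\le1/(dT_0)$. Equivalently, for $T\ge CT_0\log(dT_0)$ the smallest worst-case failure probability is $\exp(-\Theta(T/T_0))$.

\textbf{Remark 3 [What Spikes Buy].} Fix $r>0$ in the smooth class. A monotone loss curve has $T_0=\Delta L_0\sigma^2/\varepsilon^4$, the order in~\cite{arjevani}. Spikes of height $\varepsilon r\ge\varepsilon^2/L_0$ reduce this to $\Delta\sigma^2/(r\varepsilon^3)$, the order in~\cite{cmo}. The two known rates are the ends of one trade-off, and the faster one is unattainable without spikes.

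\textbf{Remark 4 [The Usual Gradient Norm].} In the smooth class with $\varepsilon L_1\le L_0$, take $r=\varepsilon/(2L_0)$ and $h=\varepsilon r$. Assumption 2 gives $\|\nabla F(\bm x)\|_1\le2\Sl_r(\bm x)+\varepsilon$. For small $\varepsilon$, \opt{SafeSign} thus achieves $\frac1T\sum_t\|\nabla F(\bm x_t)\|_1\le3\varepsilon$ in $\widetilde O(\Delta L_0\sigma^2\varepsilon^{-4})$ steps. This is the $T^{-1/4}$ rate sought in~\cite{s3}, up to a logarithm, with a bound on spikes and no assumption on the updates. To be safe at the same height, \opt{Adam} and \opt{S3} need $\Omega(\Delta L_0\sigma^3\varepsilon^{-5})$ steps when $d\ge\sigma^2/\varepsilon^2$.

\section{Conclusion and Discussion}

We determined how spike height trades against speed in noise-dominated nonconvex optimization. Magnitude-based optimizers, including \opt{Adam} and \opt{S3}, miss the optimal trade-off by a polynomial factor in high dimension. A clipped momentum with a shared budget attains it, up to at most a logarithm, at the same memory cost.

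The results have limits. They are worst-case statements with large constants, and we report no experiments. The hard oracles use rare large gradients. In Theorem~\ref{thm:adam}, $\sigma^2$ is the variance of the mini-batch gradient that the optimizer receives, so the factor $\sigma/\varepsilon$ shrinks as the batch grows. That theorem does not cover weight decay, \opt{Lion}, \opt{Adan}, or clipping applied to the update. The trade-off for nearly noiseless problems remains open.

\newpage
\onecolumn
\appendix[Theoretical Proofs]

\subsection{Auxiliary Lemma}

This subsection builds the hard problems. We assume \eqref{eq:regime}.

\textbf{Two effective variables.} Take $\pi^{(1)}=\frac12$ and $\pi^{(j)}=\frac1{2(d-1)}$ for $j\ge2$, and put
\[
z_1(\bm x)=x^{(1)},\qquad z_2(\bm x)=\frac1{d-1}\sum_{j\ge2}x^{(j)}.
\]
Then $z_1^2+z_2^2\le2\|\bm x\|_{\bm\pi}^2$ and $\|u_1\nabla z_1+u_2\nabla z_2\|_*^2=2(u_1^2+u_2^2)$. Consequently, $f_1(z_1)+f_2(z_2)$ satisfies the smoothness condition if $f_1'$ and $f_2'$ are $(L_0/2)$-Lipschitz. It satisfies the Lipschitz condition if $|f_1'|,|f_2'|\le\sigma/2$.

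\textbf{Ramps and walls.} For $0<b\le2\varepsilon$, let $D_b=\Delta/(3b)$. Define the ramp $\psi_b$ by $\psi_b(0)=0$, with $\psi_b'=-b$ on $(-\infty,D_b]$, $\psi_b'=0$ on $[2D_b,\infty)$, and $\psi_b'$ linear in between. Then $\psi_b\ge-\Delta/2$. Set
\[
D=D_{2\varepsilon}=\frac\Delta{6\varepsilon},\qquad A=200\varepsilon,\qquad J=\frac{1600\bar h}\varepsilon,\qquad
W(u)=\int_0^uA\min\{1,2w_+/J\}\,dw.
\]
By \eqref{eq:regime}, $r\le D/2$ and $J\le D/2$. The wall $W$ is nonnegative and vanishes on $(-\infty,0]$. Since $h\le AJ/4$,
\begin{equation}
W(u)-h=A(u-J/4)-h\ge Au/2\qquad\text{for }u\ge J.
\label{eq:wall}
\end{equation}
Both $\psi_b'$ and $W'$ are Lipschitz with constant $\varepsilon^2/(4\bar h)$, which is at most $L_0/4$ in the smooth class. Also $|\psi_b'|+|W'|\le202\varepsilon\le\sigma/2$. Hence, for $b_1,b_2\in(0,2\varepsilon]$, $i\in\{1,2\}$ and $k\ge0$, the functions
\[
F_0=\psi_{b_1}(z_1)+\psi_{b_2}(z_2),\qquad F_{i,k}=F_0+W(z_i-kJ)
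\]
satisfy Assumptions 1 and 2 for the class under consideration.

For $F_0$ plus any $C^1$ function of $z_i$, we have
\begin{equation}
b_{3-i}=2\varepsilon\ \text{ and }\ z_{3-i}(\bm x)\le D/2\quad\Longrightarrow\quad\Sl_r(\bm x)\ge2\varepsilon.
\label{eq:nonstat}
\end{equation}
Indeed, $z_{3-i}\le D$ on the cube of radius $r$ around $\bm x$. The gradient entries that belong to $z_{3-i}$ are therefore constant on the cube, and their $\ell_1$ norm is $2\varepsilon$.

Say that a run on $F_0$ \emph{travels $D_*$} if there are $i\in\{1,2\}$ and $t\le T$ such that
\[
b_{3-i}=2\varepsilon,\qquad z_i(\bm x_t)>D_*,\qquad z_{3-i}(\bm x_s)\le D/2\ \text{ for all }s<t.
\]

\begin{lemma}\label{lem:wall}
Let $D_*\ge D/2$, and equip $F_0$ with an unbiased oracle of variance at most $\sigma^2/2$. If an $(h,T,\delta)$-safe optimizer travels $D_*$ on this problem with probability at least $1/2$, then
\[
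T\ge c\,\frac{D_*}D\,T_0\log(1/\delta).
\]
\end{lemma}

\textbf{Proof.} Let $K=\lfloor D_*/J\rfloor\ge D_*/(2J)$. Consider a run that travels $D_*$ in direction $i$. For $0\le k\le K$, let $t_k$ be the first time that $z_i(\bm x_t)>kJ$, so $2\le t_k\le T$. Write $\underline F_t=\min_{s\le t}F_0(\bm x_s)$. For $0\le k<K$, put $u_k=z_i(\bm x_{t_{k+1}})-kJ>J$, and call $k$ \emph{exposed} if
\[
F_0(\bm x_{t_{k+1}})+W(u_k)>\underline F_{t_k-1}+h.
\]
The functions $F_{i,k}$ and $F_0$ agree at all queries before $t_k$. Thus, if $k$ is exposed, the same queries produce a spike higher than $h$ on $F_{i,k}$ at time $t_{k+1}$.

\emph{At least half of the indices are exposed.} If $k$ is not exposed, \eqref{eq:wall} gives
\begin{equation}
\underline F_{t_k-1}-\underline F_{t_{k+1}}\ge Au_k/2.
\label{eq:drop}
\end{equation}
Select the smallest unexposed $k$, discard all $k'$ with $kJ\le k'J<kJ+u_k$, and repeat on the remaining indices. Each selection discards at most $\lceil u_k/J\rceil\le2u_k/J$ indices. The next selected index $k'$ satisfies
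\[
k'J\ge z_i(\bm x_{t_{k+1}})=\max_{s\le t_{k+1}}z_i(\bm x_s),
\]
so $t_{k'}-1\ge t_{k+1}$. The selected drops \eqref{eq:drop} therefore occur on nonoverlapping intervals, and their sum is at most $\Delta$. The number of unexposed indices is at most
\[
\frac{4\Delta}{AJ}=\frac\Delta{50\varepsilon J}\le\frac D{8J}\le\frac K2.
\]

\emph{Some exposed index is crossed quickly.} At most $K/4$ indices have $t_{k+1}-t_k>4T/K$. For a direction $i$ with $b_{3-i}=2\varepsilon$, let $\mathcal E_{i,k}$ be the event that $t_{k+1}\le T$, that $k$ is exposed, that $t_{k+1}-t_k\le4T/K$, and that $z_{3-i}(\bm x_s)\le D/2$ for all $s<t_{k+1}$. A run that travels $D_*$ lies in at least $K/4$ of these events. There are at most $2K$ events, so one of them has probability at least $1/16$. Fix this pair $(i,k)$.

\emph{Hiding the wall.} Let $\kappa=4A^2/\sigma^2\le1/2$, and let $\chi_t$ be independent Bernoulli$(\kappa)$ variables. For $F_{i,k}$, use the oracle that adds
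\[
\frac{\chi_t}\kappa\,W'(z_i(\bm x_t)-kJ)\,\nabla z_i
\]
to the sample for $F_0$. It is unbiased, and its variance is at most $\sigma^2/2+2A^2/\kappa=\sigma^2$.

Couple the runs on $F_0$ and $F_{i,k}$ by sharing all randomness other than the $\chi_t$. The added term vanishes before $t_k$. If $\chi_t=0$ for $t_k\le t<t_{k+1}$, the runs agree up to and including $\bm x_{t_{k+1}}$. If $\mathcal E_{i,k}$ also occurs, then \eqref{eq:nonstat} gives $t_{k+1}\le\tau$ on $F_{i,k}$, and that run fails. The $\chi_t$ are independent of the run on $F_0$, so
\[
\delta\ge\tfrac1{16}(1-\kappa)^{4T/K}\ge\tfrac1{16}e^{-8\kappa T/K}.
\]
Since $\delta\le1/32$, this gives $T\ge\frac K{40\kappa}\log(1/\delta)$. Finally, $K/\kappa\ge D_*\sigma^2/(8JA^2)\ge c\,(D_*/D)\,T_0$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

\textbf{Proof.} Take $b_1=b_2=2\varepsilon$ and exact gradients. By \eqref{eq:nonstat}, a successful run has a first time $t\le T$ at which $z_i(\bm x_t)>D/2$ for some $i$. It therefore travels $D/2$. Lemma~\ref{lem:wall} gives the first claim.

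For the second claim we use a resisting oracle, as in~\cite{jordan}. A safe deterministic optimizer must succeed on every problem with exact gradients. Let $i$ and $t$ be as above. Choose a $C^1$ function $\Psi$ that vanishes on $(-\infty,0]$ and satisfies
\[
0\le\Psi'\le A,\qquad\Psi'(z_i(\bm x_s))=0\ \text{ for }s<t,\qquad\Psi(D/2)\ge AD/4>2\Delta.
\]
This is possible because only finitely many zeros of $\Psi'$ are prescribed in $(0,D/2]$. The function $F=F_0+\Psi(z_i)$ lies in the Lipschitz class and produces the same queries $\bm x_1,\dots,\bm x_t$. We have $F(\bm x_t)>\Delta>F(\bm x_1)+h$, and $t\le\tau$ by \eqref{eq:nonstat}. The run fails, which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:adam}}

\textbf{Proof.} Let $\mu=\min\{\sigma/(4\varepsilon),\sqrt{d-1}\}$. If $\mu<64$, Theorem~\ref{thm:all} suffices. Otherwise set
\[
b=\frac{2\varepsilon\mu}{d-1},\qquad F_0=\psi_b(z_1)+\psi_{2\varepsilon}(z_2),\qquad D_*=\frac{\mu D}{128}\ge\frac D2.
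\]
Since $\mu^2\le d-1$, we have $b\le2\varepsilon$ and $bD_*\le\Delta/384$. In particular, $D_*\le D_b$. The oracle returns
\[
\bm g=\big(\psi_b'(z_1),-b\zeta,\dots,-b\zeta\big),\qquad\zeta\in\{-1,1\},\qquad\E\zeta=-\frac{\psi_{2\varepsilon}'(z_2)}{2\varepsilon\mu}.
\]
It is unbiased, and its variance is at most $2(d-1)^2b^2=8\varepsilon^2\mu^2\le\sigma^2/2$. By Lemma~\ref{lem:wall}, it is enough to show that the optimizer travels $D_*$ with probability at least $1/2$.

In the region $\{z_1\le D_b,\ z_2\le D\}$, every entry of $\bm g$ has absolute value $b$, and $\E\zeta=1/\mu$. Put $w_{t,k}=b\sum_{j=k}^{t-1}c_{j,k}$, which is nonnegative and nondecreasing in $t$. If all queries before time $t$ lie in the region, \eqref{eq:mag} gives
\begin{equation}
z_1(\bm x_t)=X_t:=\sum_{k<t}w_{t,k},\qquad z_2(\bm x_t)=Y_t:=\sum_{k<t}w_{t,k}\zeta_k.
\label{eq:XY}
\end{equation}

We couple two runs that share the internal randomness. Draw independent pairs $(\zeta_k,\zeta_k')$, equal to $(1,1)$ with probability $1/\mu$ and otherwise uniform on $\{(1,-1),(-1,1)\}$. Each sign has mean $1/\mu$. The runs use $\zeta_k$ and $\zeta_k'$ respectively until they leave the region, and fresh samples afterward. Define $X_t$, $Y_t$ and $Y_t'$ for all $t$ by the sums in \eqref{eq:XY}. Then $V_t=(Y_t+Y_t')/2$ is nonnegative and nondecreasing. Given the internal randomness, its mean is $X_t/\mu$.

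Let $n$ be the largest $t\le T$ with $X_t\le D_*$. It depends only on the internal randomness, so $\E V_n\le D/128$. By Markov's inequality and safety, with probability at least $1-\frac18-2\delta\ge\frac12$, we have $V_n\le D/16$ and both runs succeed. We work on this event.

Suppose that $\max\{Y_t,Y_t'\}>D/2$ for some $t\le n$, and take the first such $t$. Both runs obey \eqref{eq:XY} through time $t$. The smaller of $Y_t$ and $Y_t'$ is less than $D/8-D/2=-3D/8$. The loss of that run started at $0$, and at time $t$ it exceeds
\[
2\varepsilon\cdot\frac{3D}8-bD_*\ge\frac\Delta8-\frac\Delta{384}>h.
\]
By \eqref{eq:nonstat}, that run has not yet met a stationary point. This contradicts its success.

Hence $Y_t\le D/2$ for all $t\le n$. The first run then has $n<\tau\le T$, and it obeys \eqref{eq:XY} through time $n+1\le T$. By the choice of $n$, $z_1(\bm x_{n+1})>D_*$. The run therefore travels $D_*$. \qed

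\subsection{Proof of Theorem \ref{thm:energy}}

\textbf{Proof.} (1). We use induction. The entries of the numerator in line 7 sum to $32+2e_t$, and each is at least $(16+e_t)/d$. This proves the claim about $\bm q_t$. The claims about $P_t$ follow from $\|\bm m_{t-1}-\bm v\|_\infty\le2$.

(2). Line 5 projects onto $[-1,1]^d$, so $\langle\frac\gamma\eta\bm g_t-\bm q_t\circ\bm a_t,\bm v-\bm m_t\rangle\le0$. Thus
\begin{equation}
\tfrac12\|\bm m_t-\bm v\|_{\bm q_t}^2-\tfrac12\|\bm m_{t-1}-\bm v\|_{\bm q_t}^2
=\langle\bm q_t\circ\bm a_t,\bm m_t-\bm v\rangle-\frac{e_t}2
\le\frac\gamma\eta\langle\bm g_t,\bm m_t-\bm v\rangle-\frac{e_t}2.
\label{eq:proj}
\end{equation}
Line 7 gives $\bm q_{t+1}-\bm q_t\le(\bm q_t\circ\bm a_t^2+e_t\bm 1/d)/32$. The positive and negative parts of $\bm q_{t+1}-\bm q_t$ have equal mass, and this mass is at most $e_t/16$. Each entry of $(\bm m_t-\bm v)^2$ lies in $[0,4]$, so
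\begin{equation}
\Big|\tfrac12\|\bm m_t-\bm v\|_{\bm q_{t+1}}^2-\tfrac12\|\bm m_t-\bm v\|_{\bm q_t}^2\Big|\le\frac{e_t}8.
\label{eq:metric}
\end{equation}
Line 7 and part (1) also give
\[
\frac{1+(a_t^{(j)})^2/32}{1+e_t/16}\le\frac{q_{t+1}^{(j)}}{q_t^{(j)}}\le1+\frac{(a_t^{(j)})^2}{32}+\frac{e_t}{16}.
\]
Let $H_t=\sum_j\pi^{(j)}\log(1/q_t^{(j)})$. We use $\log(1+u)\le u$ for $u\ge0$, and $\log(1+u)\ge8u/9$ for $0\le u\le1/8$. This yields
\begin{equation}
-\frac{\|\bm a_t\|_{\bm\pi}^2}8-\frac{e_t}4\le4(H_{t+1}-H_t)\le-\frac{\|\bm a_t\|_{\bm\pi}^2}9+\frac{e_t}4.
\label{eq:ent}
\end{equation}
Add \eqref{eq:proj}, \eqref{eq:metric} and the upper bound in \eqref{eq:ent}. The coefficient of $e_t$ is $-\frac12+\frac18+\frac14=-\frac18$, which proves (2).

(3). The left side of \eqref{eq:proj} equals $\langle\bm q_t\circ\bm a_t,\frac12(\bm m_t+\bm m_{t-1})-\bm v\rangle$, whose absolute value is at most $2\sqrt{e_t}$. Since $\sqrt{e_t}\le2$ and $\|\bm a_t\|_{\bm\pi}\le2$, \eqref{eq:metric} and \eqref{eq:ent} give
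\[
|P_{t+1}(\bm v)-P_t(\bm v)|\le2\sqrt{e_t}+\tfrac38e_t+\tfrac18\|\bm a_t\|_{\bm\pi}^2\le\tfrac{11}4\sqrt{e_t}+\tfrac14\|\bm a_t\|_{\bm\pi}\le3\sqrt{E_t}.
\]
This proves (3). \qed

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Proof.} The parameter choices and \eqref{eq:T} imply
\begin{equation}
\gamma\le\frac{\eta\varepsilon}{500\sigma^2},\qquad\eta\le\frac{\min\{\varepsilon r,\Delta\}}{32},\qquad\gamma\sigma\le\frac\eta{500},\qquad\gamma\le\frac r2.
\label{eq:par}
\end{equation}

\emph{Step 1: local bounds.} We claim that if $F(\bm y)-F^*\le4\Delta$ and $\|\bm x-\bm y\|_\infty\le\gamma$, then
\begin{equation}
\gamma\|\nabla F(\bm x)\|_*\le\eta,\qquad\|\nabla F(\bm x)-\nabla F(\bm y)\|_*\le2\sigma.
\label{eq:local}
\end{equation}
In the Lipschitz class this follows at once from \eqref{eq:par}.

In the smooth class, let $u=\|\nabla F(\bm y)\|_*$. Take a steepest descent step in $\|\cdot\|_{\bm\pi}$ of length $u/(L_0+L_1u)\le1/L_1$. By Assumption 2 it lowers $F$ by at least $u^2/(2(L_0+L_1u))$. Hence $u^2\le8\Delta(L_0+L_1u)$, which gives $u\le8G$. The hypotheses give $(\varepsilon G)^2\le\varepsilon\sigma^3\le\sigma^4$. So $\gamma G\le\eta/500$ and $\gamma L_1\le\gamma G/\Delta\le1$. Assumption 2 now yields
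\[
\|\nabla F(\bm x)-\nabla F(\bm y)\|_*\le(L_0+8L_1G)\gamma\le\frac{8G^2\gamma}\Delta\le\frac{8\eta}{500\Delta}\cdot\frac{\varepsilon G^2}{\sigma^2}\le\sigma.
\]
Therefore $\gamma\|\nabla F(\bm x)\|_*\le\gamma(8G+\sigma)\le\eta$, and \eqref{eq:local} holds.

\emph{Step 2: comparison directions.} Split time into consecutive blocks of length $N=\lfloor r/(2\gamma)\rfloor\ge r/(4\gamma)$. For a block that starts at $s_0$, let $Q$ be the cube of radius $r/2$ around $\bm y_{s_0}$. By the minimax theorem,
\[
\max_{\bm v\in[-1,1]^d}\ \min_{\bm z\in Q}\ \langle\nabla F(\bm z),\bm v\rangle=\Sl_{r/2}(\bm y_{s_0}).
\]
The inner minimum is continuous in $(\bm y_{s_0},\bm v)$, so a maximizer can be chosen measurably. Let $\bm v_t$ be this maximizer for all $t$ in the block. It is used only in the analysis.

Let $\E_t$ denote expectation given everything that precedes the draw of $\theta_t$. Put
\[
\bar{\bm g}_t=\E_t\bm g_t=\int_0^1\nabla F(\bm y_t-\theta\gamma\bm m_{t-1})\,d\theta.
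\]
For $t$ in the block, the segment of integration lies in $Q$. Moreover, $Q$ lies in the cube of radius $r$ around $\bm x_t$. Hence
\begin{equation}
\langle\bar{\bm g}_t,\bm v_t\rangle\ge\Sl_{r/2}(\bm y_{s_0})\ge\Sl_r(\bm x_t).
\label{eq:comp}
\end{equation}

\emph{Step 3: an exponential moment.} Let $I_t$ be the indicator of $F(\bm y_t)-F^*\le4\Delta$, and define
\[
Z_t=\frac{F(\bm y_{t+1})-F(\bm y_t)+\gamma\langle\bar{\bm g}_t,\bm v_t\rangle}\eta+P_{t+1}(\bm v_t)-P_t(\bm v_t).
\]
In this step we assume $I_t=1$. Let $\hat{\bm g}_t$ be the average of $\nabla F$ over the segment from $\bm y_t-\gamma\bm m_{t-1}$ to $\bm y_{t+1}$. This segment is within $\ell_\infty$ distance $\gamma$ of $\bm y_t$. Integrating along the two segments gives the identity
\[
F(\bm y_{t+1})-F(\bm y_t)=-\gamma\langle\bar{\bm g}_t,\bm m_{t-1}\rangle-\gamma\langle\hat{\bm g}_t,\bm a_t\rangle.
\]
Consequently,
\begin{equation}
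Z_t=-\frac\gamma\eta\langle\bar{\bm g}_t,\bm m_{t-1}-\bm v_t\rangle+U_t,\qquad
U_t=-\frac\gamma\eta\langle\hat{\bm g}_t,\bm a_t\rangle+P_{t+1}(\bm v_t)-P_t(\bm v_t).
\label{eq:U}
\end{equation}
The first term of $Z_t$ is constant under $\E_t$. By \eqref{eq:local} and Theorem~\ref{thm:energy}(3), $|U_t|\le4\sqrt{E_t}\le12$. We also have
\[
\begin{aligned}
Z_t&\overset{(i)}\le\frac\gamma\eta\langle\bm g_t-\bar{\bm g}_t,\bm m_{t-1}-\bm v_t\rangle+\frac\gamma\eta\langle\bm g_t-\hat{\bm g}_t,\bm a_t\rangle-\frac{E_t}9\\
&\overset{(ii)}\le\frac\gamma\eta\langle\bm g_t-\bar{\bm g}_t,\bm m_{t-1}-\bm v_t\rangle+\frac{9\gamma^2}{2\eta^2}\|\bm g_t-\hat{\bm g}_t\|_*^2-\frac{E_t}{18},
\end{aligned}
\]
where $(i)$ uses Theorem~\ref{thm:energy}(2), and $(ii)$ uses Young's inequality with $\|\bm a_t\|_{\bm\pi}^2\le E_t$.

The first term on the right has mean zero. By \eqref{eq:local}, $\|\nabla F(\bm x_t)-\hat{\bm g}_t\|_*\le4\sigma$. Assumption 3 and Minkowski's inequality then give $\E_t\|\bm g_t-\hat{\bm g}_t\|_*^2\le25\sigma^2$. Using \eqref{eq:par},
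\[
\E_tZ_t\le\frac{113\gamma^2\sigma^2}{\eta^2}-\frac{\E_tE_t}{18}\le\frac{\gamma\varepsilon}{4\eta}-\frac{\E_tE_t}{18}.
\]
Let $\lambda=1/288$, so that $|\lambda U_t|\le1$ and $16\lambda=1/18$. From \eqref{eq:U} and $e^u\le1+u+u^2$ on $[-1,1]$,
\begin{equation}
\log\E_te^{\lambda Z_t}\le\lambda\E_tZ_t+\lambda^2\E_tU_t^2\le\lambda\E_tZ_t+16\lambda^2\E_tE_t\le\lambda\frac{\gamma\varepsilon}{4\eta}.
\label{eq:mgf}
\end{equation}

\emph{Step 4: all windows.} The indicator $I_k$ is known before $\theta_k$ is drawn. By \eqref{eq:mgf}, for each $s$ the process
\[
\exp\Big(\lambda\sum_{k=s}^{t-1}I_k\Big(Z_k-\frac{\gamma\varepsilon}{4\eta}\Big)\Big),\qquad t\ge s,
\]
is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it exceeds $T/\delta$ at some time with probability at most $\delta/T$. A union bound over $s$ shows that, with probability at least $1-\delta$,
\begin{equation}
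\sum_{k=s}^{t-1}I_k\Big(Z_k-\frac{\gamma\varepsilon}{4\eta}\Big)\le288\log\frac T\delta\qquad\text{for all }1\le s<t\le T+1.
\label{eq:ville}
\end{equation}
We work on this event.

Within a window, $\bm v_k$ changes at most $1+(t-s)/N$ times. Theorem~\ref{thm:energy}(1) and \eqref{eq:par} give
\[
\sum_{k=s}^{t-1}\big(P_{k+1}(\bm v_k)-P_k(\bm v_k)\big)\ge-4-4\log(2d)-\frac{8\gamma(t-s)}r\ge-4-4\log(2d)-\frac{\gamma\varepsilon(t-s)}{4\eta}.
\]
Combine this with \eqref{eq:comp} and \eqref{eq:ville}. Whenever $I_k=1$ for all $k<t$, we obtain
\begin{equation}
F(\bm y_t)-F(\bm y_s)+\gamma\sum_{k=s}^{t-1}\Big(\Sl_r(\bm x_k)-\frac\varepsilon2\Big)\le\eta\Big(4+4\log(2d)+288\log\frac T\delta\Big)\le h-2\eta.
\label{eq:y}
\end{equation}
With $s=1$, this gives $F(\bm y_t)-F^*\le\Delta+h+\gamma\varepsilon T/2\le4\Delta$, so $I_t=1$. Since $I_1=1$, induction shows that \eqref{eq:y} holds for all $s<t\le T+1$.

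By \eqref{eq:local}, $|F(\bm x_t)-F(\bm y_t)|\le\eta$, so \eqref{eq:y} implies \eqref{eq:window}. Taking $s=1$ and $t=T+1$ in \eqref{eq:y} gives
\[
\frac1T\sum_{k=1}^T\Sl_r(\bm x_k)\le\frac\varepsilon2+\frac{\Delta+h}{\gamma T}\le\varepsilon,
\]
which is \eqref{eq:avg} and forces $\tau\le T$. For $t\le\tau$, every summand in \eqref{eq:window} is positive. The run therefore succeeds. \qed

\subsection{Proof of Theorem \ref{thm:law}}

\textbf{Proof.} The lower bound is Theorem~\ref{thm:all}. If $h=\bar h$, then $T=\lceil CT_0\log(dT_0/\delta)\rceil$ satisfies \eqref{eq:T} for a large absolute constant $C$, and Theorem~\ref{thm:main} gives the upper bound.

It remains to treat the smooth class with $h<\varepsilon^2/L_0$, where $T_0=\Delta L_0\sigma^2/\varepsilon^4$. We combine large-batch sign descent~\cite{signsgd} with the median of means~\cite{ny}. Let $B=\lceil64\sigma^2/\varepsilon^2\rceil$, and let $n$ be the least odd integer with $n\ge8\log(dT_0/\delta)$. In each round, query the current point $\bm x$ in $n$ groups of $B$ samples. Let $\tilde{\bm g}$ be the coordinatewise median of the group means. Move to $\bm x-\rho\,\mathrm{Sign}(\tilde{\bm g})$, where $\rho=\varepsilon/(4L_0)$.

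Let $\sigma_j^2$ be the variance of coordinate $j$ at $\bm x$. The Cauchy--Schwarz inequality gives $\sum_j\sigma_j\le\sigma$. By Chebyshev's inequality, a group mean errs by more than $2\sigma_j/\sqrt B$ in coordinate $j$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n/8}$. Thus, with probability at least $1-\delta$, we have $\|\tilde{\bm g}-\nabla F(\bm x)\|_1\le\varepsilon/4$ in each of the first $\lfloor T_0\rfloor$ rounds.

Consider such a round at a point that is not stationary. Then $u=\|\nabla F(\bm x)\|_1\ge\Sl_r(\bm x)>\varepsilon$, and $\langle\nabla F(\bm x),\mathrm{Sign}(\tilde{\bm g})\rangle\ge u-\varepsilon/2$. Since $\rho L_1\le1/4$, the loss falls by at least
\[
\rho\Big(u-\frac\varepsilon2\Big)-\frac{\rho^2}2(L_0+L_1u)\ge\rho\Big(\frac{7u}8-\frac{5\varepsilon}8\Big)\ge\frac{\varepsilon^2}{16L_0}.
\]
The loss is therefore nonincreasing until a stationary point is queried. This happens within $16\Delta L_0/\varepsilon^2+1\le T_0$ rounds. Each round uses $nB$ queries, so the total is at most $CT_0\log(dT_0/\delta)$. \qed

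\end{document}
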